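# Inconsistency Theorems for Continuous Bayesian Learning with Adaptive Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian predictions are almost surely consistent, however the inputs are generated, if the hypothesis class is countable, contains the truth, and carries a prior of finite entropy. Poland left open whether corresponding results hold for continuously parameterized classes. We show that, if inputs may depend on past observations, no prior on the model provides them even in the most basic regression models. Consider logistic or Gaussian linear regression on the unit ball of $\mathbb R^d$, $d\ge2$. A set of parameters admits a prior that makes marginalization, or stochastic model selection, consistent on that set for all input strategies *if and only if the set is countable or lies on a line*. In twice differentiable models with a scalar input and uniformly bounded curvature, every prior fails at almost every parameter where value and slope can be varied independently. The main tool is a *decoy*: a set of false hypotheses that, under suitable inputs, jointly imitates the truth.

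The obstacle is specific to Bayes' rule. For binary observations, a tolerant variant of marginalization satisfies a finite error bound at every accuracy, on the whole support of its prior. With suitable experts, it is almost surely consistent on every Borel class that any learner can predict even on time average. These are exactly the classes that shatter no infinite tree.

## 1 Introduction

"A truth that's told with bad intent / Beats all the lies you can invent." Blake's couplet fits a teacher who answers every question honestly but decides which questions are asked. A Bayesian learner with countably many hypotheses has nothing to fear from this teacher. If one hypothesis is true and the prior has finite entropy, the predictions converge almost surely, whatever process selects the inputs [Sol78, PH05, Pol06].

Most classes used in statistics are continuously parameterized, and Poland [Pol06, Section 2.5] posed the extension to such classes as an open problem. We show that the almost sure guarantee does not extend, that a better prior on the model cannot help, and that a small departure from Bayes' rule restores it.

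### 1.1 Contributions and structure

The main results are Theorems 1 and 2. The first determines exactly which parameter sets of a linear or logistic model a prior can learn under arbitrary inputs. It is a converse to the discrete consistency theorems. The second extends the impossibility to smooth nonlinear models. Theorems 4 and 5 show what other learners can achieve with binary observations. Section 2 states the results and compares them with earlier work, and Section 3 contains the proofs.

## 2 Continuous Bayesian Learning

### 2.1 What to learn? Regression functions and input strategies

At each time $t=1,2,\dots$, the learner receives an input $z_t\in\mathcal Z$, predicts, and then sees an observation $x_t$. The history is $h_{<t}=(z_1,x_1,\dots,z_{t-1},x_{t-1})$. We treat two families of observation laws $Q_\eta$, $\eta\in\mathbb R$, with densities proportional to $e^{\eta x-\psi(\eta)}$:

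- *binary* observations $x\in\{0,1\}$, with $\psi(\eta)=\log(1+e^\eta)$;
- *Gaussian* observations, with $Q_\eta=N(\eta,1)$ and $\psi(\eta)=\eta^2/2$.

In both cases $Q_\eta$ has mean $\psi'(\eta)$ and variance $\psi''(\eta)\in(0,1]$.

A *hypothesis* is a function $\nu:\mathcal Z\to\mathbb R$. It asserts that $x_t$ has law $Q_{\nu(z_t)}$, given $h_{<t}$ and $z_t$. The true hypothesis is $\mu$. An *input strategy* is a measurable rule that determines $z_t$ from $h_{<t}$. As in [Pol06], nothing else is assumed about the inputs, so the rule may be tailored to the prior and to $\mu$. Once a strategy is fixed, $\mathbf P_\nu$ denotes the law of the data under $\nu$.

### 2.2 How to learn? Bayesian predictors and consistency

Let $w$ be a prior and $w_t$ the posterior given $h_{<t}$. The likelihoods are positive and bounded, so $w_t$ has the same null sets as $w$. We consider three predictors.

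1. **Marginalization** predicts $\xi_t=\int Q_{\nu(z_t)}\,w_t(d\nu)$.
2. **MAP**, defined here for discrete priors only, predicts with a hypothesis of largest posterior weight.
3. **Stochastic model selection** predicts with a hypothesis freshly drawn from $w_t$.

The *error* is the Hellinger distance $\Delta$ between the prediction and $Q_{\mu(z_t)}$, where $\Delta^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. It dominates the total variation distance, and $\Delta(Q_\eta,Q_{\eta'})\le|\eta-\eta'|$.

A learner is *consistent at* $\mu$ if its error tends to zero almost surely under every input strategy. A prior *fails at* $\mu$ if there are $c>0$ and an input strategy under which, almost surely, each of its predictors has error at least $c$ infinitely often.

### 2.3 Impossibility theorems for Bayesian learners

All results of this subsection hold for both observation families.

**Theorem 1** *Let $d\ge2$, let $\mathcal Z$ be the unit ball of $\mathbb R^d$, let $\nu_\theta(z)=\langle\theta,z\rangle$, and let $w$ be any Borel prior on $\theta\in\mathbb R^d$.*

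*(i) If $w$ is not concentrated on a line, it fails at all but countably many $\theta$. If $w$ has a Lebesgue density, it fails at every $\theta$.*

*(ii) If $w$ is concentrated on a line, it fails at every $\theta$ off that line.*

*(iii) A set $S\subset\mathbb R^d$ admits a prior making marginalization consistent at every point of $S$ if and only if $S$ is countable or contained in a line. The same holds for stochastic model selection.*

For example, no prior can learn all parameters on a short circular arc.

The phenomenon does not depend on linearity. Let $\mathcal S_L$ be the set of differentiable functions on $[0,1]$ whose derivative is $L$-Lipschitz, with the Borel structure of $C^1[0,1]$.

**Theorem 2** *Let $\mathcal Z=[0,1]$, let $\Theta\subset\mathbb R^d$ be open, and let $\nu_\theta(z)=f(\theta,z)$, where $f$ is twice continuously differentiable and all $\nu_\theta\in\mathcal S_L$. Call $\theta$ flexible if $\nabla_\theta f(\theta,z)$ and $\nabla_\theta\partial_zf(\theta,z)$ are linearly independent for some $z\in(0,1)$. Then every prior on $\mathcal S_L$ fails at $\nu_\theta$ for Lebesgue-almost every flexible $\theta$.*

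The prior need not be concentrated on the model, so enlarging the class within $\mathcal S_L$ does not help. Models with several inputs are covered by restricting the inputs to a segment. Examples are polynomial regression, probit regression, and $\tanh$ networks with an output bias, each with bounded parameters.

The strategies in these theorems depend on the true parameter. In the linear case this dependence can be removed, at the price of a weaker description of the failure set.

**Corollary 3** *In the setting of Theorem 1, every prior admits a single input strategy, independent of $\theta$, with the following property. For all $\theta$ in a comeager subset of $\mathbb R^d$, the errors of marginalization and of stochastic model selection $\mathbf P_{\nu_\theta}$-almost surely do not tend to zero.*

### 2.4 What remains possible: error bounds and a dichotomy

In this subsection observations are binary. We identify a hypothesis with the function $p:\mathcal Z\to[0,1]$ giving the probability of $x=1$, and we write $p^*$ for the truth. Consistency of predictions $q_t\in[0,1]$ then means $|q_t-p^*(z_t)|\to0$.

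**Tolerant marginalization** uses a family of experts $i$ with a prior $W_1$. After seeing $z_t$, expert $i$ announces a nonempty closed interval $J_{i,t}\subset[0,1]$. Let $q+d_{i,t}(q)$ be the point of this interval nearest to $q$. The learner predicts the least $q_t\in[0,1]$ with

$$\int d_{i,t}(q_t)\,W_t(di)=0. \tag{1}$$

Such a point exists because the integral is continuous in $q$, nonnegative at $0$, and nonpositive at $1$. The update is

$$W_{t+1}(di)=\Big(1+\tfrac12\,d_{i,t}(q_t)\,(x_t-q_t)\Big)W_t(di). \tag{2}$$

By (1), $W_{t+1}$ is again a probability measure. An expert whose interval contains the prediction keeps its weight.

**Theorem 4** *Let $w$ be a prior on a measurable family of functions $p:\mathcal Z\to[0,1]$. Use experts $(p,k)$, $k\ge1$, with prior $w(dp)/(k(k+1))$ and intervals $[p(z_t)-2^{-k},\,p(z_t)+2^{-k}]\cap[0,1]$. Let $\varepsilon=2^{-k}$, and let $B$ be a measurable set of hypotheses within supremum distance $\varepsilon$ of $p^*$. Then, for every input strategy,*

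$$\sum_{t=1}^\infty\mathbf E\big(|q_t-p^*(z_t)|-2\varepsilon\big)_+^2\;\le\;4\log\frac{k(k+1)}{w(B)}. \tag{3}$$

*In particular, the learner is consistent at $p^*$ if $w(B)>0$ can be achieved for every $k$.*

Consider logistic regression with a positive continuous prior density. By Theorem 1, the prior fails at every parameter. With the same prior, tolerant marginalization is consistent at every parameter. Its expected total number of errors larger than $3\varepsilon$ is $O(d\,\varepsilon^{-2}\log(1/\varepsilon))$ as $\varepsilon\to0$.

To describe the limits of all learners, consider a *tree* of pairs $(z_b,s_b)\in\mathcal Z\times[0,1]$, indexed by finite binary strings $b$. A class *shatters* the tree with margin $\gamma>0$ if, for every infinite binary sequence $\beta$, some member $p$ satisfies

$$(2\beta_t-1)\big(p(z_{\beta_{<t}})-s_{\beta_{<t}}\big)\ge\gamma\quad\text{for all }t. \tag{4}$$

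**Theorem 5** *Let $\Theta$ and $\mathcal Z$ be nonempty Polish spaces, and let $p_\theta(z)\in[0,1]$ be jointly Borel.*

*(i) If the class shatters no tree with positive margin, then tolerant marginalization with a suitable countable family of experts is consistent at every $p_\theta$.*

*(ii) If it shatters a tree with margin $\gamma$, there is $\delta>0$ with the following property. For every learner, possibly randomized, there are $\theta$ and a fixed input sequence such that, almost surely for all large $n$, more than $\delta n$ of the first $n$ predictions are wrong by at least $\gamma$.*

So for such classes, consistency on time average along all fixed input sequences already implies that some learner is almost surely consistent under all adaptive strategies. By Theorem 1, that learner cannot in general come from a prior on the class.

### 2.5 Discussion

The closest negative results concern least squares and its kernel versions. Under feedback, Sternby [Ste77] proved consistency for almost every parameter, given a fixed strategy with enough excitation. Lai and Wei [LW82] and Nassiri-Toussi and Ren [NR94] gave adaptive designs under which least squares fails. Lattimore [Lat23] and Hu and Simchi-Levi [HS26] showed that adaptive designs inflate confidence widths. On the positive side, Du, Nair and Janson [DNJ25] proved Bernstein–von Mises theorems for adaptive data under excitation conditions. To our knowledge, none of these works decides whether a different prior would restore consistent prediction.

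Freedman's inconsistency theorem [Fre65] concerns generic priors on an infinite-dimensional class. Here two parameters suffice, and every prior is affected. Ryabko [Rya10] showed that countable mixtures can match any consistent predictor under time-averaged logarithmic loss. Theorems 1 and 4 show that almost sure prediction under arbitrary inputs behaves differently.

Several ideas are borrowed. The decoy descends from Example 11 of [Pol06], where the mixture predicts perfectly while the posterior moves. It is related to the feedback designs above and to localization in convex geometry [LS93]. The fixed point (1) is a form of defensive forecasting [VTS05], close to Kosoy's forecasting with incomplete models [Kos17]. We claim no novelty for this device. Theorem 5 is a stochastic counterpart of the theorem of Bousquet et al. [BHM+21] on noise-free labels. It uses their game-theoretic approach, the experts of [BPS09], and the trees with margin of [RST15].

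Our negative results have limits. The errors they produce may be very sparse in time, which is compatible with logarithmic bounds on the cumulative error. Theorems 1 and 2 make no claim about input sequences fixed in advance, and Theorem 2 needs a uniform curvature bound. The learner in Theorem 5(i) need not be computable.

## 3 Technical results

The mechanism is visible in a small example.

**Example 6** Let observations be binary and $\mu\equiv0$, so that all labels are fair coin flips. Let the prior consist of the functions $\nu(z)=z-\zeta$, with $\zeta$ uniform on $[0,1]$. Always ask for an input at which the mixture predicts $\frac12$, as in uncertainty sampling. The data then have the same law under $\mu$ as under the mixture. So the posterior behaves exactly as if a hypothesis drawn from the prior were true, and it searches for a threshold that does not exist. We will show that such a family still wins when the prior also contains hypotheses arbitrarily close to $\mu$.

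We use three standard facts [Shi96, Chapter VII, §§5–6].

**(F1)** Let $M_n=\sum_{t\le n}a_t\epsilon_t$ and $V_n=\sum_{t\le n}a_t^2$. Assume that the $a_t$ are bounded and predictable, and that the $\epsilon_t$ are martingale differences with conditional variance at most $1$. Almost surely, $M_n$ converges if $V_\infty<\infty$, and $M_n=o(V_n)$ otherwise.

In the next two facts, $\mathbf P$ and $\mathbf P'$ are laws of the data whose one-step conditional distributions are equivalent.

**(F2)** If $\mathbf P$ and $\mathbf P'$ are mutually singular, the likelihood ratio of $\mathbf P'$ to $\mathbf P$ tends to zero $\mathbf P$-almost surely.

**(F3)** (Kabanov, Liptser and Shiryaev.) Consider the event that the squared Hellinger distances between the one-step distributions have a finite sum. Within this event, $\mathbf P$ and $\mathbf P'$ have the same null sets.

Throughout, we write $u=\nu-\mu$ and $e_t=x_t-\psi'(\mu(z_t))$.

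### 3.1 Decoys

**Lemma 7** (Main auxiliary result) *Let $\mu$ and the hypotheses be continuously differentiable on $[0,1]$. Let $I\subset[0,1]$ be a compact interval, and let $s>0$ satisfy $s|I|\le\frac18$. Put*

$$F=\{\nu:\ s\le u'\le2s\text{ on }I,\text{ and }u\text{ has a zero in }I\},$$

$$G=\{\nu:\ u(z)=0\text{ and }u'(z)\ge s\text{ for some }z\in I\}.$$

*Assume that $w(F)>0$, that $w$-almost every $u$ has finitely many zeros in $I$, and that $w\{u(z)=0\}=0$ for each $z\in I$. Then there is a rule choosing $z_t\in I$ from $w_t$ under which $w_t(G)\to1$ holds $\mathbf P_\mu$-almost surely.*

**Proof.** We call $F$ the decoy. Each $\nu\in F$ has a unique zero $\zeta=\zeta(\nu)$ of $u$ in $I$, and $|u|\le\frac14$ on $I$. Let $w_t^F$ be the posterior conditioned on $F$, and put $g_\nu(z)=\psi'(\nu(z))-\psi'(\mu(z))$. Choose $z_t$ as the least point of $I$ with

$$\int g_\nu(z_t)\,w_t^F(d\nu)=0. \tag{5}$$

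It exists because the integral is continuous, nonpositive at the left end of $I$, and nonnegative at the right end. Let $\mathbf P_F=\int\mathbf P_\nu\,w_1^F(d\nu)$, and let $\xi_t^F$ be its one-step distribution.

*Step 1: Under the decoy, the inputs converge to $\zeta$.* Draw $\nu$ from $w_1^F$ and the data from $\mathbf P_\nu$. Write $\mathbf E_t$ for expectation given $h_{<t}$, and set

$$m_t=\mathbf E_t\zeta,\qquad v_t=\mathbf E_t(z_t-\zeta)^2.$$

Let $\kappa>0$ be the minimum of $\psi''$ on $[-\|\mu\|_\infty-1,\|\mu\|_\infty+1]$. Then $(z-\zeta)g_\nu(z)\ge\kappa s(z-\zeta)^2$ on $I$. By (5), $\mathbf E_te_t=0$, and therefore

$$\mathbf E_t[(m_{t+1}-m_t)e_t]=\mathbf E_t[\zeta\,g_\nu(z_t)]=-\mathbf E_t[(z_t-\zeta)g_\nu(z_t)]\le-\kappa s\,v_t.$$

Since $\mathbf E_te_t^2\le2$, the Cauchy–Schwarz inequality gives $\kappa^2s^2v_t^2\le2\,\mathbf E_t(m_{t+1}-m_t)^2$. The martingale $m_t$ has total variance at most $|I|^2/4$, so

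$$\mathbf E\sum_tv_t^2\le\frac{|I|^2}{2\kappa^2s^2}. \tag{6}$$

Hence $v_t\to0$ almost surely and in mean. Now $v_t=(z_t-m_t)^2+\mathbf E_t(\zeta-m_t)^2$, and $m_t$ converges almost surely. It follows that $z_t\to\zeta$ almost surely.

*Step 2: The decoy imitates the truth.* For binary observations, (5) says that $\xi_t^F=Q_{\mu(z_t)}$, so $\mathbf P_F=\mathbf P_\mu$.

For Gaussian observations, $\kappa=1$ and $\mathbf E_tu(z_t)=0$. Let $u_1,u_2$ be independent copies of $u(z_t)$ under $w_t^F$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get

$$\chi^2\big(\xi_t^F\,\|\,Q_{\mu(z_t)}\big)=\mathbf E_te^{u_1u_2}-1\le\big(\mathbf E_tu(z_t)^2\big)^2\le16s^4v_t^2.$$

The $\chi^2$-divergence dominates both the Kullback–Leibler divergence and $\Delta^2$. By (6) and the chain rule, $D(\mathbf P_F\|\mathbf P_\mu)\le8s^2|I|^2\le\frac18$. With Pinsker's inequality we obtain, for both observation families,

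$$\|\mathbf P_F-\mathbf P_\mu\|_{TV}\le\tfrac14,\qquad\sum_t\Delta^2\big(\xi_t^F,Q_{\mu(z_t)}\big)<\infty\quad\mathbf P_F\text{-a.s.} \tag{7}$$

*Step 3: The inputs converge slowly.* We claim that, for $w_1^F$-almost every $\nu$,

$$\sum_t\big(z_t-\zeta(\nu)\big)^2=\infty\quad\mathbf P_\nu\text{-a.s.} \tag{8}$$

Fix $\nu\in F$ such that the sum in (7) is finite $\mathbf P_\nu$-almost surely. Almost every $\nu\in F$ has this property. Let $E$ be the event that the sums in (7) and (8) are both finite.

On $E$ we have $z_t\to\zeta(\nu)$. Under $\mathbf P_F$, the limit of $z_t$ is distributed like $\zeta$ under $w_1^F$, by Step 1. This law has no atoms by assumption, so $\mathbf P_F(E)=0$.

Moreover, $\Delta(Q_{\nu(z_t)},Q_{\mu(z_t)})\le2s|z_t-\zeta(\nu)|$. By the triangle inequality, $\sum_t\Delta^2(Q_{\nu(z_t)},\xi_t^F)<\infty$ on $E$. Fact (F3) now gives $\mathbf P_\nu(E)=0$, which proves (8).

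*Step 4: The data refute everything outside $G$.* Let $A$ be the event that $z_t$ has a limit $z_\infty$ and that

$$\frac1n\sum_{t\le n}e_t\to0,\qquad\sum_t(z_t-z_\infty)^2=\infty,\qquad\liminf_n\frac{\sum_{t\le n}(z_t-z_\infty)e_t}{\sum_{t\le n}(z_t-z_\infty)^2}\ge s\,\psi''(\mu(z_\infty)).$$

Fix any hypothesis $\nu$. Under $\mathbf P_\nu$, the variables $e_t-g_\nu(z_t)$ are martingale differences. Fact (F1) has two consequences, each valid $\mathbf P_\nu$-almost surely.

First, if $z_t\to z_\infty$, then $\frac1n\sum_{t\le n}e_t\to g_\nu(z_\infty)$.

Second, let $\zeta\in I$ be a fixed zero of $u$. If $z_t\to\zeta$ and $\sum_t(z_t-\zeta)^2=\infty$, then the ratio in the definition of $A$ converges to $g_\nu'(\zeta)=\psi''(\mu(\zeta))\,u'(\zeta)$.

Together with Steps 1 and 3, these give $\mathbf P_F(A)=1$. Now let $\nu\notin G$ have finitely many zeros in $I$. On $A$, the first consequence forces $z_\infty$ to be one of these zeros. The second then forces $u'(z_\infty)\ge s$, contrary to $\nu\notin G$. So $\mathbf P_\nu(A)=0$.

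Thus the mixture over the complement of $G$, if that complement has positive mass, is singular to $\mathbf P_F$. By (F2), $w_t(G^c)/w_t(F)\to0$ holds $\mathbf P_F$-almost surely. By (7), $\mathbf P_\mu(w_t(G)\to1)\ge\frac34$.

Every posterior satisfies the assumptions of the lemma, and the rule (5) depends only on the posterior. So the same lower bound holds conditionally on every history. Lévy's zero–one law shows that the probability is $1$. □

### 3.2 Traps

A false belief causes an error only if it is eventually put to the test.

**Definition 8** A *trap* for $(w,\mu)$ consists of a size $c>0$, a probe input $z^\dagger$, and an input rule. After any finite history, following the rule must $\mathbf P_\mu$-almost surely lead to a *ripe* history. A history is ripe if, on input $z^\dagger$, marginalization errs by at least $c$, stochastic model selection does so with probability at least $\frac12$, and MAP does so if $w$ is discrete.

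If a trap exists, then $w$ fails at $\mu$. Indeed, follow the rule until the history is ripe, present the probe once, and repeat. For stochastic model selection, apply the conditional Borel–Cantelli lemma.

**Lemma 9** *Each of the following conditions yields a trap. In (b) and (c), we assume that $\mu$ and almost all hypotheses belong to $\mathcal S_L$ along a curve of inputs, which we identify with $[0,1]$.*

*(a) For some input $z$ and some $c_0>0$, almost every hypothesis has $|u(z)|\ge c_0$.*

*(b) For some $z\in(0,1)$, the set $\{u(z)=0\}$ has positive mass, and $u'(z)$ equals a constant $\alpha\ne0$ almost everywhere on it.*

*(c) There is a compact interval $J\subset(0,1)$ such that almost every $u$ has only simple zeros in $J$, the set $\{u(z)=0\}$ is null for each $z\in J$, and a set of hypotheses of positive mass has a zero in the interior of $J$.*

**Proof.** The conditions and the constants chosen below depend only on the null sets of $w$. They are therefore unaffected by a preceding history.

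We note that the event $\{x>\psi'(\eta_0)\}$ has a $Q_\eta$-probability that is strictly increasing in $\eta$. So a single hypothesis with $|u(z^\dagger)|\ge c_0$ has error bounded away from zero at $z^\dagger$. The same holds for a mixture that puts almost all of its mass on such hypotheses with a common sign of $u(z^\dagger)$.

(a) Always present $z$, and let $z^\dagger=z$ and $\eta_0=\mu(z)$. Only marginalization needs an argument. In the Gaussian case, every hypothesis underestimates the probability of $\{|x-\eta_0|\le1\}$ by a fixed amount, and so does the mixture.

In the binary case, let $\bar x_n$ be the mean of the first $n$ new observations. Then

$$\frac1n\log\prod_{t\le n}\frac{\xi_t(x_t)}{Q_{\eta_0}(x_t)}\le\sup_{|\eta-\eta_0|\ge c_0}\big[(\eta-\eta_0)\bar x_n-\psi(\eta)+\psi(\eta_0)\big].$$

By concavity and $\bar x_n\to\psi'(\eta_0)$, the right side converges to a constant $-\lambda<0$. So $\xi_t(x_t)\le e^{-\lambda/2}Q_{\eta_0}(x_t)$ infinitely often. At those times the error is bounded away from zero.

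(b) Always present $z$. All hypotheses in $A=\{u(z)=0\}$ generate the law $\mathbf P_\mu$. By the law of large numbers, the mixture over the remaining hypotheses is singular to it. So $w_t(A)\to1$ by (F2). Relative weights within $A$ do not change, so for a discrete prior the MAP hypothesis eventually lies in $A$.

The derivative $u'$ is $2L$-Lipschitz. Take $z^\dagger=z+h\le1$, where $h>0$ and $4Lh\le|\alpha|$. Almost everywhere on $A$, the value $u(z^\dagger)$ has the sign of $\alpha$ and modulus at least $|\alpha|h/2$.

(c) This condition cannot hold for a discrete prior. Both observation families are symmetric under $\eta\mapsto-\eta$, so we may assume that a set of positive mass has a zero of positive slope inside $J$.

Each such hypothesis belongs to the set $F$ of Lemma 7 for some rational $s$ and some interval $I=[a,b]\subset J$ with rational endpoints, where

$$s|I|\le\tfrac18,\qquad8L|I|\le s,\qquad b+|I|\le1.$$

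One of these countably many sets $F$ has positive mass. Simple zeros in $J$ are finite in number, so Lemma 7 gives a rule with $w_t(G)\to1$.

Let $z^\dagger=b+|I|$. For $\nu\in G$, we have $u'\ge s-4L|I|\ge s/2$ between the relevant zero and $z^\dagger$. Hence $u(z^\dagger)\ge s|I|/2$. □

### 3.3 Linear and logistic regression

**Proof of Theorem 1.** (ii) Let $z$ be the unit vector along the perpendicular from $\theta$ to the line. Then $u(z)$ is a nonzero constant almost everywhere, and Lemma 9(a) applies.

(i) First let $d=2$. Call a line *charged* if it has positive mass that is not concentrated on one point. A charged line either contains two atoms or has positive mass under the non-atomic part of $w$. Since distinct lines share at most one point, there are only countably many charged lines.

Let $X$ consist of the atoms and the intersection points of distinct charged lines. This set is countable, and it is empty if $w$ has a density. We construct a trap for each $\theta\notin X$. At most one charged line passes through $\theta$; if there is one, call it $\ell_0$.

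For an orthonormal pair $v,v^\perp$, consider the inputs

$$z(r)=\tfrac12v^\perp+(r-\tfrac12)v,\qquad r\in[0,1].$$

Along this segment all hypotheses are affine, so they lie in $\mathcal S_0$. For $\theta'\neq\theta$, the function $u(r)=\langle\theta'-\theta,z(r)\rangle$ is not identically zero, and any zero is simple. It vanishes at $r$ exactly when $\theta'$ lies on the line $\ell(r)$ through $\theta$ perpendicular to $z(r)$. The line $\ell(\frac12)$ has direction $v$.

Suppose that some line through $\theta$ other than $\ell_0$ has positive mass. That mass sits on a single point $\theta'\ne\theta$. Taking $v$ along this line gives condition (b) of Lemma 9 at $r=\frac12$.

Otherwise, choose a point $\theta'\ne\theta$ in the support of $w$ and off $\ell_0$. This is possible because $w$ is not concentrated on a line. Take $v$ along $\theta'-\theta$, and let $J$ be a small interval around $\frac12$ on which $\ell(r)\ne\ell_0$. All these lines are null, and all parameters near $\theta'$ give a zero inside $J$. So condition (c) holds.

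Now let $d>2$. Choose three non-collinear points in the support of $w$. Let $v_1,v_2$ span the directions of their plane. Let $f_3,\dots,f_d$ be a basis of the orthogonal complement, and put $v_i=v_2+f_i$ for $i\ge3$.

For each $i\ge2$, orthogonal projection onto $\operatorname{span}(v_1,v_i)$ keeps the three points non-collinear. For inputs in this plane, hypotheses depend only on the projected parameter. By the case $d=2$, there is a trap at $\theta$ unless each of these projections of $\theta$ lies in a countable set. The projections determine $\theta$, so there are only countably many exceptions. If $w$ has a density, so do its projections, and there are none.

(iii) Necessity follows from (i) and (ii). For countable $S$, take a prior of finite entropy that is positive on $S$, and apply Theorems 1 and 10 of [Pol06]. They give almost sure consistency of both learners at every atom. Their proofs are one-step inequalities, valid for every input strategy.

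Finally, let $S$ lie on a line, and put a Gaussian prior of variance $1$ on that line. Write its points as $\theta+rv$, where $\theta$ is the true parameter and $|v|=1$. The prior is $r\sim N(r_0,1)$ for some $r_0$. Put

$$a_t=\langle v,z_t\rangle,\qquad V_n=\sum_{t\le n}a_t^2,\qquad M_n=\sum_{t\le n}a_te_t.$$

Let $\kappa$ be the minimum of $\psi''$ on $[-|\theta|-1,|\theta|+1]$, and fix $\varepsilon\in(0,1)$. For $r\ge\varepsilon$, the logarithm of the posterior density after $n$ observations has derivative at most

$$r_0-r+M_n-\kappa\varepsilon V_n\le R-r-\kappa\varepsilon V_n/2.$$

Here $R$ does not depend on $n$ and is almost surely finite by (F1).

The density is at most $1/\varepsilon$ somewhere in $[\varepsilon,2\varepsilon]$. Integrating the bound from that point, and arguing symmetrically for negative $r$, we obtain

$$\int_{|r|\ge3\varepsilon}r^2\,dw_{n+1}\le R'e^{-\kappa\varepsilon^2V_n/2}$$

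for another almost surely finite $R'$. Since $|a_{n+1}|\le1$, it follows that

$$\sum_nw_{n+1}\{|ra_{n+1}|>3\varepsilon\}\le\frac{R'}{9\varepsilon^2}\sum_n(V_{n+1}-V_n)e^{-\kappa\varepsilon^2V_n/2}<\infty.$$

The conditional Borel–Cantelli lemma gives consistency of stochastic model selection. Convexity and boundedness of $\Delta^2$ give consistency of marginalization. □

**Proof of Corollary 3.** Let $D_m$ be the set of parameters having a trap of size at least $1/m$. By the preceding proof, the complement of $\bigcup_mD_m$ is countable or lies in a line, so it is meager. Choose countable dense subsets $C_m\subset D_m$. List pairs $(m_k,\theta_k)$ so that every $(m,\theta)$ with $\theta\in C_m$ occurs infinitely often.

The strategy proceeds in stages. Stage $k$ follows the trap for $\theta_k$ and presents its probe at the first ripe history. It then presents the input $0$ until a deterministic time $n_k$, when the stage ends whether or not the probe has occurred. Choose $n_k$ so that, under $\theta_k$, the probe occurs with probability greater than $1-2^{-k}$.

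The law of the first $n_k$ observations is continuous in $\theta$ in total variation. So the same probability bound holds on an open ball $U_k$ around $\theta_k$, which we take of radius at most $1/k$.

Let $Y_m$ be the set of parameters lying in infinitely many $U_k$ with $m_k=m$. It is a countable intersection of open sets containing $C_m$, so $D_m\setminus Y_m$ is meager. Hence $\bigcup_mY_m$ is comeager.

For $\theta\in Y_m$, the Borel–Cantelli lemma shows that the probe occurs in infinitely many of these stages, almost surely. At each such probe, marginalization errs by at least $1/m-1/k$. Stochastic model selection does so with conditional probability at least $\frac12$. □

### 3.4 Smooth models

**Proof of Theorem 2.** The flexible parameters form an open set, so it suffices to work near one of them. Let $z_0$ witness its flexibility. After relabeling coordinates, the map

$$T_z(\theta)=\big(f(\theta,z),\,\partial_zf(\theta,z),\,\theta_3,\dots,\theta_d\big)$$

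has an invertible derivative at that parameter for $z=z_0$. Choose a small ball $U$ around the parameter and a compact interval $J\subset(0,1)$ with $z_0$ in its interior. We may assume that all $T_z$, $z\in J$, are bi-Lipschitz on $U$ with a common constant. We remove three null sets from $U$.

*Tangencies.* Fix $\nu\in\mathcal S_L$ and a grid of $O(n)$ points in $J$ with spacing at most $1/n$. Suppose $\nu-\nu_\theta$ has a multiple zero in $J$. Then at some grid point $z$, the first two coordinates of $T_z(\theta)$ are within $2L/n$ of $(\nu(z),\nu'(z))$.

For each grid point, such $\theta$ have volume $O(n^{-2})$. Summing and letting $n\to\infty$ shows that they form a null set. By Fubini's theorem, for almost every $\theta$, the difference $\nu-\nu_\theta$ has only simple zeros in $J$ for $w$-almost every $\nu$.

*Branch points.* Call $(z,y)$ a branch point if $\{\nu(z)=y\}$ has positive mass and $\nu'(z)$ is not almost everywhere constant on it. By Rolle's theorem, two functions in $\mathcal S_L$ meet at most $1+2Lk$ times with slopes differing by $1/k$ or more. Hence

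$$\sum_{(z,y)}(w\otimes w)\big\{\nu_1(z)=\nu_2(z)=y,\ |\nu_1'(z)-\nu_2'(z)|\ge1/k\big\}\le1+2Lk.$$

Every branch point contributes a positive term for some $k$, so there are countably many branch points. For $z\in J$, each set $\{\theta\in U:f(\theta,z)=y\}$ is null. Thus, for almost every $\theta$, the graph of $\nu_\theta$ over $J$ contains no branch point.

Let $\theta$ avoid these two null sets, and let $\mu=\nu_\theta$. If $w\{u(z)=0\}>0$ for some $z\in J$, then $u'(z)$ is almost everywhere constant on this set, and the constant is nonzero. So Lemma 9(b) applies. Otherwise Lemma 9(c) applies, unless $\theta$ belongs to the measurable set

$$E=\{\theta\in U:\ w\text{-almost no }\nu\text{ meets }\nu_\theta\text{ in the interior of }J\}.$$

*Parameters in $E$.* Apply Fubini's theorem and the Lebesgue density theorem to $T_{z_0}(E)$. For almost every $\theta\in E$, they give $\theta_-,\theta_+\in E$ whose hypotheses have the same value as $\nu_\theta$ at $z_0$, but smaller and larger slope respectively. At some $z_1>z_0$ inside $J$, we then have

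$$\nu_{\theta_-}(z_1)<\nu_\theta(z_1)<\nu_{\theta_+}(z_1).$$

Almost every $\nu$ meets neither $\nu_{\theta_-}$ nor $\nu_{\theta_+}$ inside $J$. It lies above both or below both at $z_0$, and hence also at $z_1$. So Lemma 9(a) applies at $z_1$. □

### 3.5 Tolerant marginalization

The analysis follows the complexity potential of [Pol06, Lemma 7]. Write $d_{i,t}$ for $d_{i,t}(q_t)$.

**Lemma 10** *Let $A$ be a set of experts with $W_1(A)>0$. Let $\sigma\le\infty$ be the first time at which $p^*(z_t)\notin J_{i,t}$ for some $i\in A$. Then*

$$\mathbf E\sum_{t<\sigma}\inf_{i\in A}d_{i,t}^2\le4\log\frac1{W_1(A)}.$$

**Proof.** The potential $-\log W_t(A)$ is nonnegative, and the event $\{t<\sigma\}$ is determined before $x_t$ is drawn. For $t<\sigma$ and $i\in A$, the point $q_t+d_{i,t}$ lies between $q_t$ and $p^*(z_t)$. Hence $d_{i,t}\,(p^*(z_t)-q_t)\ge d_{i,t}^2$.

Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, the logarithm of the factor in (2) has conditional expectation at least

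$$\tfrac12d_{i,t}^2-\tfrac14d_{i,t}^2=\tfrac14d_{i,t}^2.$$

By Jensen's inequality over $A$, the expected decrease of the potential is at least $\frac14\inf_{i\in A}d_{i,t}^2$. Summing over $t<\sigma$ proves the claim. □

**Proof of Theorem 4.** Take $A=B\times\{k\}$. Each interval announced by an expert in $A$ contains $p^*(z_t)$ and has length at most $2\varepsilon$. So $\sigma=\infty$ and $|d_{i,t}|\ge(|q_t-p^*(z_t)|-2\varepsilon)_+$. Lemma 10 gives (3). If the bound is finite, then $\limsup_t|q_t-p^*(z_t)|\le2\varepsilon$ almost surely. □

### 3.6 The limits of all learners

With binary observations, a fixed input strategy generates only countably many finite histories. No measurability requirement on the experts is therefore needed below.

**Proof of Theorem 5.** (i) Fix a continuous surjection $\pi:\mathbb N^{\mathbb N}\to\Theta$. For $\gamma=1/m$, consider the following game. In round $n$, Player I chooses an input $y_n\in\mathcal Z$, a rational $s_n\in[0,1]$, and a digit $a_n\in\mathbb N$. Player II replies with a bit $b_n$. Player I wins if, for $\theta=\pi(a_1a_2\dots)$,

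$$(2b_n-1)\big(p_\theta(y_n)-s_n\big)\ge\gamma\quad\text{for all }n. \tag{9}$$

The winning set is Borel, and it remains Borel when the moves carry the discrete topology. By Martin's theorem, Borel games on an arbitrary set of moves are determined [Kec95, Theorem 20.5]. A winning strategy for Player I would produce a shattered tree. So Player II has a winning strategy $\tau_m$.

An expert is specified by integers $m\ge1$ and $n\ge0$, times $t_1<\dots<t_n$, rationals $s_1,\dots,s_n\in[0,1]$, and digits $a_1,\dots,a_{n+1}$. There are countably many experts, and we give each a positive weight.

Up to time $t_n$, the expert announces $[0,1]$. At a later time $t$, it plays the moves $(z_{t_j},s_j,a_j)$, $j\le n$, against $\tau_m$. For each rational $s\in[0,1]$, let $b(s)$ be the reply to the further move $(z_t,s,a_{n+1})$. The expert announces

$$J=\{q\in[0,1]:\ (2b(s)-1)(q-s)\le\gamma\text{ for all }s\},$$

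or $[0,1]$ if this set is empty. The set $J$ is a closed interval of length at most $2\gamma$. Indeed, given two points more than $2\gamma$ apart, choose a rational $s$ between them at distance more than $\gamma$ from both. The reply $b(s)$ excludes one of them.

Fix the truth $\theta=\pi(a_1a_2\dots)$, an integer $m$, and any input sequence. Scan the inputs in order while building a play, in which Player I always uses the next digit of $a$. At time $t$, extend the play by a move with input $z_t$ if some $s$ draws a reply satisfying the inequality in (9).

Since $\tau_m$ wins, there are only finitely many extensions. They specify an expert. After the last extension, no reply satisfies that inequality, so $p_\theta(z_t)\in J$ at every later time. This expert's intervals therefore always contain the truth, and eventually have length at most $2/m$.

Now apply Lemma 10 to each single expert. Almost surely, every expert whose intervals always contain the truth has $d_{i,t}\to0$. Thus $\limsup_t|q_t-p_\theta(z_t)|\le2/m$ for every $m$.

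(ii) For a branch $\beta$, use the inputs $z_t=z_{\beta_{<t}}$ and a hypothesis satisfying (4). Interpret $\mathbf 1[q_t>s_{\beta_{<t}}]$ as a guess of $\beta_t$. A wrong guess is a prediction error of at least $\gamma$. Let $N_n$ be the number of wrong guesses up to time $n$.

The observations may reveal something about future bits of $\beta$, but not enough. Put $\phi(x,b)=1$ if $x=b$, and $\phi(x,b)=1-\gamma$ otherwise. By (4), the probability of $x_t=x$ is at most $\phi(x,\beta_t)$. With $\rho=\gamma/2$, define

$$Y_n(\beta)=\mathbf E\sum_{x\in\{0,1\}^n}\rho^{N_n}\prod_{t\le n}\phi(x_t,\beta_t),$$

where the expectation is over the learner's randomization. Then $\mathbf P(N_n\le\delta n)\le\rho^{-\delta n}Y_n(\beta)$.

The guess at time $t$ depends only on $\beta_{<t}$, on $x_{<t}$, and on the randomization. Averaging over uniformly random $\beta$, one coordinate at a time starting from the last, gives

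$$\mathbf E_\beta Y_n(\beta)=\Big(\frac{(1+\rho)(2-\gamma)}2\Big)^n=\Big(1-\frac{\gamma^2}4\Big)^n.$$

Choose $\delta>0$ with $\rho^{-\delta}(1-\gamma^2/4)<1$. Then $\sum_n\rho^{-\delta n}Y_n(\beta)<\infty$ for some $\beta$. For this branch, the Borel–Cantelli lemma gives $N_n>\delta n$ for all large $n$, almost surely. □
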